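# Worst-case tails of diagonal-free quadratic forms with fat tails, and the limits of Nagaev-type inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Nagaev-type inequalities bound the tail of a quadratic form by a polynomial term plus an exponential term. We consider diagonal-free forms in independent, not necessarily identically distributed, centered variables with variances at most 1 and $L^q$ norms at most $\kappa$, where $q>2$. We determine the worst-case tail for every matrix and every threshold, up to constants depending on $q$, in front and in the exponent. The known polynomial term is too large by a factor of order $1+\log\min(n,\kappa)$ for some $n\times n$ matrices, and at large thresholds it never loses more. For rational $q$ and large fixed $\kappa$, the smallest loss that a coefficient computable in polynomial time can guarantee is of order $\log\kappa/\log\log\kappa$, unless P = NP.

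## 1. Introduction

Tail bounds for quadratic forms are well understood under exponential moment conditions. Let $A=(a_{ij})_{i,j=1}^n$ be a nonzero, symmetric, diagonal-free matrix with spectral norm $\rho(A)$, and put $\|A\|_{s,q}=[\sum_j(\sum_i|a_{ij}|^s)^{q/s}]^{1/q}$. If $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)^\top$ has independent centered coordinates of sub-Gaussian norm at most 1, then
$$
\mathbb P(|\varepsilon^\top A\varepsilon|\ge y)\le 2e^{-ch(y)},\qquad h(y)=\min\Big(\frac{y^2}{\|A\|_{2,2}^2},\frac{y}{\rho(A)}\Big); \tag{1}
$$
see Hanson and Wright (1971) and Rudelson and Vershynin (2013). For Gaussian variables this can be reversed, up to constants, for every $A$ (Latała, 2006).

Less is known under polynomial moment conditions. Buterus and Sambale (2023) obtained bounds in terms of $\|A\|_{2,2}$ for Pareto-type tails. Fix $q>2$. For $\kappa\ge1$, let $\mathcal P_\kappa$ be the class of vectors with independent centered coordinates satisfying $\|\varepsilon_i\|_2\le1$ and $\|\varepsilon_i\|_q\le\kappa$, and set
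$$
T_\kappa(A,y)=\sup_{\varepsilon\in\mathcal P_\kappa}\mathbb P(|\varepsilon^\top A\varepsilon|\ge y).
$$
Theorem 2.1 of Zhang and Zhang (2025) states that, for $y\gtrsim\kappa\|A\|_{2,2}$,
$$
T_\kappa(A,y)\lesssim\frac{U_\kappa(A)}{y^q}+\exp\Big(-\frac{cy}{\|A\|_{2,2}}\Big),\qquad U_\kappa(A)=\kappa^q\|A\|_{2,q}^q+\kappa^{2q}\|A\|_{q,q}^q. \tag{2}
$$
Their sharpness example has all off-diagonal entries equal and $\kappa$ fixed, so it does not test the term $\|A\|_{q,q}^q$.

There are two reasons to expect $U_\kappa(A)$ to be optimal. For linear forms, the coefficient $\kappa^q\sum_i|a_i|^q$ of Nagaev (1979) has the right order for every vector. For quadratic forms, the moment estimates of Giné et al. (2000) give $\sup_{\mathcal P_\kappa}\mathbb E|\varepsilon^\top A\varepsilon|^q\asymp\|A\|_{2,2}^q+U_\kappa(A)$ for every matrix.

We show that this expectation is wrong, and we measure the possible improvement. The entrywise term accounts for two simultaneous jumps, of $\varepsilon_i$ and $\varepsilon_j$. A pair makes its full contribution only if the product of its jump sizes is close to $y/|a_{ij}|$. After taking logarithms, these requirements become a system of linear equations with two unknowns each. The worst-case tail depends on how much of this system can be satisfied. This leads to a two-sided tail estimate (Theorem 2.1), to the exact order of the loss in (2) (Theorem 2.2), and to the part of that loss which can be recovered efficiently (Theorem 2.3).

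Throughout, $c$ and $C$ are positive constants that depend at most on $q$ and may vary between occurrences. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$. The Euclidean norm is $|\cdot|$, and $r_i=(\sum_ja_{ij}^2)^{1/2}$. All coefficient matrices are nonzero, symmetric and diagonal-free.

## 2. Main Result

Any bound of the form $T_\kappa(A,y)\le By^{-q}+o(y^{-q})$ must have $B$ at least
$$
L_\kappa(A)=\limsup_{y\to\infty}y^q\,T_\kappa(A,y).
$$
We call $L_\kappa(A)$ the optimal Nagaev coefficient. To describe it, define
$$
[A]_q^q=\sup_{u,v\in(0,\infty)^n}\sum_{i,j}(u_iv_j)^q\,\mathbf 1\{u_iv_j\le|a_{ij}|\},\qquad \Lambda_\kappa(A)=\kappa^q\|A\|_{2,q}^q+\kappa^{2q}[A]_q^q.
$$
Clearly $[A]_q\le\|A\|_{q,q}$. For finite thresholds, let $\varphi(x)=\min(1,x^{-2},\kappa^qx^{-q})$, with $\varphi(0)=1$ and $\varphi(\infty)=0$, and put
$$
J_1(y)=\sum_i\varphi(y/r_i),\qquad J_2(y)=\sup_{\xi,\zeta\in[0,\infty)^n}\sum_{i,j}\varphi(\xi_i)\varphi(\zeta_j)\mathbf 1\{|a_{ij}|\xi_i\zeta_j\ge y\}.
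$$

**Theorem 2.1.** *Let $q>2$ and $\kappa\ge1$. For every $A$ and every $y>0$,*
$$
\min\{1,\,J_1(y)+J_2(y)+e^{-Ch(y)}\}\lesssim T_\kappa(A,y)\lesssim J_1(y)+J_2(y)+e^{-ch(y)}. \tag{3}
$$
*Moreover, $J_1(y)+J_2(y)\le\Lambda_\kappa(A)y^{-q}$ for all $y>0$, and the two sides are of the same order when $y\ge2\kappa^{4q/(q-2)}\max_ir_i$. Consequently $L_\kappa(A)\asymp\Lambda_\kappa(A)$, and*
$$
T_\kappa(A,y)\lesssim L_\kappa(A)y^{-q}+e^{-ch(y)}\qquad\text{for all }y>0. \tag{4}
$$

The exponential term in (3) follows in a routine way from decoupling and the inequality of Einmahl and Li (2008). Our concern is the polynomial part. By (4), the coefficient forced by the far tail is also sufficient at every threshold. The next theorem compares it with the coefficient in (2).

**Theorem 2.2.** *Let $q>2$, $\kappa\ge1$, $n\ge2$ and $\ell=1+\log\min(n,\kappa)$. For every $n\times n$ matrix $A$,*
$$
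L_\kappa(A)\lesssim U_\kappa(A)\lesssim\ell\,L_\kappa(A). \tag{5}
$$
*There are explicit nonnegative $n\times n$ matrices $A$ and $A'$ such that each row of $A'$ is a rearrangement of the corresponding row of $A$, $\rho(A)=\rho(A')$, and*
$$
L_\kappa(A')\asymp U_\kappa(A')=U_\kappa(A)\asymp\ell\,L_\kappa(A). \tag{6}
$$

*Remark 1.* The two matrices have the same norms $\|\cdot\|_{s,t}$ for all $s,t$, and the same weak versions of these norms. Any valid coefficient that depends only on the spectral norm and the unordered entries of each row is therefore too large for $A$ by a factor of order at least $\ell$. Among such coefficients, $U_\kappa$ has the smallest worst-case loss, up to a constant.

One may still hope for a more elaborate formula, for instance one involving singular values or powers of $A$. The following result covers every formula that can be evaluated efficiently.

**Theorem 2.3.** *Let $q>2$ be rational. There are $c$, $C$ and $\kappa_0$, depending only on $q$, such that the following holds for each fixed $\kappa\ge\kappa_0$.*

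*(i) A deterministic polynomial-time algorithm computes, for every rational matrix $A$, a number $B(A)$ with*
$$
L_\kappa(A)\le B(A)\le C\,\frac{\log\kappa}{\log\log\kappa}\,L_\kappa(A). \tag{7}
$$

*(ii) Unless P = NP, no polynomial-time algorithm achieves (7) with $c$ in place of $C$.*

Thus, uniformly in the dimension, (2) loses a factor of order $\log\kappa$. An efficient formula can reduce this worst-case loss by a factor of order $\log\log\kappa$, and by no more unless P = NP.

*Remark 2.* The ratio in (7) comes from the known approximation threshold for two-variable constraints, due to Khot et al. (2007) and Kindler et al. (2016). What is new is the equivalence between that problem and the tail problem. Bertsimas and Popescu (2005) proved hardness results for optimal moment bounds without independence. The quantity $[A]_q^q$ is a multiplicative relative of the graph pricing problem studied by Lee (2015), which can be approximated within a constant factor.

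*Remark 3.* As in (2), the coordinates above may have different laws. Let $L^{\rm iid}_\kappa(A)$ be defined using only i.i.d. coordinates, and write $|b|_{q,\infty}^q=\sup_{s>0}s^q\#\{k:|b_k|\ge s\}$ for an array $b$. In this case there is a closed formula,
$$
L^{\rm iid}_\kappa(A)\asymp\kappa^q|(r_i)|_{q,\infty}^q+\kappa^{2q}|(a_{ij})|_{q,\infty}^q, \tag{8}
$$
and (4) holds for i.i.d. coordinates with this coefficient. We prove this at the end of Section 3.

## 3. Proof

We first give four lemmas. For $s>2$, let $\psi_s(x)=\min(1,|x|^s)$.

**Lemma 3.1.** *Let $X_i$ be independent centered Euclidean vectors with sum $S$. Suppose that $\sum_i\mathbb E|X_i|^2\le\sigma^2$, and that $\sum_i\mathbb E\langle t,X_i\rangle^2\le\tau^2$ for all unit vectors $t$. Then, for $y\ge10\sigma$,*
$$
\mathbb P(|S|\ge y)\le C_s\Big(e^{-y^2/(24\tau^2)}+\sum_i\mathbb E\psi_s(X_i/y)\Big). \tag{9}
$$
*With $\tau=\sigma$ this holds for all $y>0$. Furthermore,*
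$$
\mathbb E\psi_s(S)\le C_s\Big(\psi_s(\sigma)+\sum_i\mathbb E\psi_s(X_i)\Big). \tag{10}
$$

*Proof of Lemma 3.1.* Einmahl and Li (2008, Theorem 4 of the arXiv version) show that independent centered vectors $Z_i$ satisfy
$$
\mathbb P\Big(\Big|\sum_iZ_i\Big|\ge2\,\mathbb E\Big|\sum_iZ_i\Big|+x\Big)\le e^{-x^2/(3v)}+C_sx^{-s}\sum_i\mathbb E|Z_i|^s,
$$
where $v=\sup_{|t|=1}\sum_i\mathbb E\langle t,Z_i\rangle^2$. Let primes denote independent copies. Chebyshev's inequality gives $\mathbb P(|S|\ge y)\le\frac43\mathbb P(|S-S'|\ge y-2\sigma)$, and $y-2\sigma\ge2\sqrt2\,\sigma+y/2$.

Apply the displayed inequality with $x=y/2$ and $Z_i=(X_i-X_i')\mathbf 1\{|X_i-X_i'|\le y\}$, so that $v\le2\tau^2$. The truncation error and the moment term together are at most $C_s\sum_i\mathbb E\psi_s((X_i-X_i')/y)$. Since $\psi_s(a-b)\le2^s(\psi_s(a)+\psi_s(b))$, we obtain (9). If $\tau=\sigma$ and $y<10\sigma$, then (9) is trivial.

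For (10), write $\mathbb E\psi_s(S)=\int_0^1st^{s-1}\mathbb P(|S|\ge t)\,dt$. Apply (9) with $\tau=\sigma$ and exponent $s+1$, and use $\int_0^1st^{s-1}\psi_{s+1}(a/t)\,dt\le(s+1)\psi_s(a)$. ∎

The next lemma makes $[A]_q$ discrete. For each nonzero entry, choose the integer $c_{ij}$ such that $b_{ij}:=2^{-c_{ij}}\le|a_{ij}|^q<2b_{ij}$. Put $m_i=\min_jc_{ij}$ and $k_{ij}=c_{ij}-m_i\ge0$. With all sums over nonzero entries, define, for integers $K\ge1$,
$$
D=\max_{x,z\in\mathbb Z^n}\sum b_{ij}\mathbf 1\{x_i+z_j=c_{ij}\},\qquad R_K=\sum_{k_{ij}\ge K}b_{ij},
$$
$$
D_K=\max_{x,z\in\{0,\dots,2K-1\}^n}\sum_{k_{ij}<K}b_{ij}\mathbf 1\{x_i-z_j=k_{ij}\}.
$$
Let $M=\kappa^{q/(q-2)}$, so that $\varphi(x)=\kappa^qx^{-q}$ for $x\ge M$.

**Lemma 3.2.** *We have*
$$
D\le[A]_q^q\le8D,\qquad D_K\le D\le2D_K+R_K,\qquad\sum b_{ij}\le KD+R_K.
$$
*If $2^K\ge n$, then $R_K\le D$. If $2^K\ge M^q$, then $R_K\le\kappa^{-q}\|A\|_{2,q}^q$, and hence*
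$$
\Lambda_\kappa(A)\asymp\kappa^q\|A\|_{2,q}^q+\kappa^{2q}D_K. \tag{11}
$$

*Proof of Lemma 3.2.* The choice $u_i^q=2^{-x_i}$, $v_j^q=2^{-z_j}$ gives $D\le[A]_q^q$. Conversely, round $u_i^q$ and $v_j^q$ down to powers $2^{-x_i}$ and $2^{-z_j}$. If $u_iv_j\le|a_{ij}|$, then $x_i+z_j=c_{ij}+k$ for an integer $k\ge0$, and $(u_iv_j)^q\le4\cdot2^{-k}b_{ij}$. The entries with a given $k$ have total weight at most $D$. Summing over $k$ gives $[A]_q^q\le8D$.

The equation $x_i+z_j=c_{ij}$ can be written as $(x_i-m_i)-(-z_j)=k_{ij}$, so $D_K\le D$. Now take optimal $x,z$ for $D$. Add a common uniform $s\in\{0,\dots,2K-1\}$ to all the numbers $x_i-m_i$ and $-z_j$, and reduce them modulo $2K$. A satisfied equation with $k_{ij}<K$ remains true over $\mathbb Z$ whenever the residue of $s-z_j$ is less than $K$. This has probability $1/2$, so $D\le2D_K+R_K$.

All equations with $k_{ij}=k$ are satisfied by $x_i=m_i+k$, $z_j=0$. This proves $\sum b_{ij}\le KD+R_K$, and also $\sum_i2^{-m_i}\le D$. When $k_{ij}\ge K$ we have $b_{ij}\le2^{-K-m_i}$, so $R_K\le n2^{-K}D$.

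Finally, if $2^K\ge M^q$ and $k_{ij}\ge K$, then $b_{ij}^{1/q}\le r_i/M$. Hence $b_{ij}\le a_{ij}^2(r_i/M)^{q-2}$, and summation gives $R_K\le\kappa^{-q}\sum_ir_i^q$. ∎

The weights in $D$ are tied to the right-hand sides of the equations. The following construction removes this tie. For a list $\mathcal E$ of equations, let $\operatorname{opt}(\mathcal E)$ be the largest number of them that an integer assignment satisfies.

**Lemma 3.3.** *Let $\mathcal E$ be a nonempty list of equations $x_i+z_j=c$ with $c\in\{0,\dots,K-1\}$, in which each unknown occurs between $1$ and $\Delta$ times. Let $p$ be a prime with $\Delta2^K\le p\le\kappa$. There is an explicit matrix $A$, with $p^2$ rows for each unknown, such that*
$$
\Lambda_\kappa(A)\asymp\kappa^{2q}p^3\operatorname{opt}(\mathcal E),\qquad U_\kappa(A)\asymp\kappa^{2q}p^3|\mathcal E|. \tag{12}
$$
*An equation with right-hand side $c$ contributes $p2^c$ entries equal to $2^{-c/q}$ to each row belonging to either of its unknowns. All other entries are zero.*

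*Proof of Lemma 3.3.* For $\gamma\in\mathbb F_p$, let $H_\gamma$ be the point–line incidence matrix on $\mathbb F_p^2$ given by
$$
H_\gamma((s,t),(s',t'))=\mathbf 1\{t+t'-ss'=\gamma\}.
$$
These matrices have disjoint supports, and their row and column sums equal $p$. Two distinct rows have inner product 0 if their first coordinates agree, and 1 otherwise. Therefore $H_\gamma H_\gamma^\top\preceq pI+\mathbf 1\mathbf 1^\top$, and $H_\gamma-\mathbf 1\mathbf 1^\top/p$ has spectral norm at most $\sqrt p$. For $S,S'\subset\mathbb F_p^2$, this gives
$$
\mathbf 1_S^\top H_\gamma\mathbf 1_{S'}\le|S||S'|/p+\sqrt{p|S||S'|}. \tag{13}
$$

Give each equation $e=(i,j,c)$ a set $\Gamma_e\subset\mathbb F_p$ of size $2^c$, using disjoint sets for equations with the same pair $(i,j)$. This is possible because $p\ge\Delta2^K$. Let $A_0$ have $(i,j)$ block $\sum_{e=(i,j,c)}2^{-c/q}\sum_{\gamma\in\Gamma_e}H_\gamma$, and put
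$$
A=\begin{pmatrix}0&A_0\\A_0^\top&0\end{pmatrix}.
$$
Then $\|A\|_{q,q}^q=2p^3|\mathcal E|$. Also $D=2D_0$, where $D_0$ is the corresponding maximum for $A_0$. Labels that are constant on blocks give $D_0\ge p^3\operatorname{opt}(\mathcal E)$.

Conversely, fix any integer labels on the rows and columns of $A_0$. Give each unknown, independently, the label of a uniform point of its block. Let $\pi_e$ be the probability that $e$ then holds, so that $\sum_e\pi_e\le\operatorname{opt}(\mathcal E)$. If $S_a$ and $S'_a$ are the points labelled $a$ in the two blocks of $e$, then (13) and the Cauchy–Schwarz inequality bound the contribution of $e$ by
$$
2^{-c}\sum_{\gamma\in\Gamma_e}\sum_a\mathbf 1_{S_a}^\top H_\gamma\mathbf 1_{S'_{c-a}}\le p^3\pi_e+p^{5/2}.
$$
Constant assignments show that $|\mathcal E|\le K\operatorname{opt}(\mathcal E)\le2\sqrt p\operatorname{opt}(\mathcal E)$. Hence $D_0\le3p^3\operatorname{opt}(\mathcal E)$.

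Each row has at most $p^2$ nonzero entries, all at most 1, so its norm is at most $p\le\kappa$. Thus $\|A\|_{2,q}^q\le2|\mathcal E|p^2\kappa^q\lesssim\kappa^qp^3\operatorname{opt}(\mathcal E)$. Lemma 3.2 now gives (12). ∎

The *value* of a list of constraints is the largest fraction that can be satisfied. The last lemma is the reduction of Khot et al. (2007), followed by an expander degree reduction of the kind used by Moshkovitz and Raz (2010). Manurangsi et al. (2016) observed that unique games with constant completeness suffice for such reductions. We include the proof because we need this exact form.

**Lemma 3.4.** *For each sufficiently large $K$, consider lists of congruences $x_i+z_j\equiv c\pmod K$ in which each unknown occurs at most $K^C$ times, where $C$ is an absolute constant. It is NP-hard to distinguish value at least $1/(18\lceil\log_2K\rceil)$ from value at most $20/K$.*

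*Proof of Lemma 3.4.* We use two published results. A unique game is a bipartite graph with a permutation $\pi_{vw}$ of $\{1,\dots,m\}$ on each edge. A labelling $\lambda$ satisfies the edge if $\pi_{vw}(\lambda(w))=\lambda(v)$. By the 2-to-2 Games Theorem (Khot et al., 2023), for every $\gamma>0$ there is an $m$ for which it is NP-hard to distinguish value at least $1/3$ from value at most $\gamma$.

Next, let $\theta=1/\lceil\log_2K\rceil$. Let $N_\theta$ be the noise operator on $\mathbb Z_K^m$ that keeps each coordinate with probability $\theta$ and otherwise resamples it. Theorem 4.4 of Mossel et al. (2010), with Gaussian hypercontractivity, provides $d$ and $\delta>0$, depending only on $K$, with the following property. If $f:\mathbb Z_K^m\to[0,1]$ has mean $1/K$ and all its low-degree influences $\mathrm{Inf}^{\le d}_k(f)$ are at most $\delta$, then
$$
\langle f,N_\theta f\rangle\le2K^{-2/(1+\theta)}\le8/K^2. \tag{14}
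$$

*Step 1: the test.* To each right vertex $w$ attach functions $F_w,G_w:\mathbb Z_K^m\to\mathbb Z_K$. Require $F_w(\alpha+t\mathbf 1)=F_w(\alpha)+t$, and likewise for $G_w$. The unknowns $x$ and $z$ are the values of the $F_w$ and the $-G_w$ at orbit representatives.

Choose a uniform edge $(v,w)$, a uniform edge $(v,w')$ at $v$, a uniform $\alpha$, and a noisy copy $\beta$ of $\alpha$. Test whether
$$
F_w(\alpha\circ\pi_{vw})=G_{w'}(\beta\circ\pi_{vw'}).
$$
This is a congruence of the required form. If the game has value at least $1/3$, take $F_w(\alpha)=G_w(\alpha)=\alpha_{\lambda(w)}$. By Jensen's inequality, the test passes with probability at least $\theta/9$.

*Step 2: games of value at most $\gamma$.* Put $f_{v,a}(\alpha)=\mathbb E_{w\mid v}\mathbf 1\{F_w(\alpha\circ\pi_{vw})=a\}$, and define $g_{v,a}$ similarly. These functions have mean $1/K$. The test passes with probability $\mathbb E_v\sum_a\langle f_{v,a},N_\theta g_{v,a}\rangle$. Since $N_\theta$ is positive semidefinite, it suffices to bound this when $g=f$. The inner sum is then at most 1. By (14), it is at most $8/K$ unless some $f_{v,a}$ has an influence exceeding $\delta$.

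Let $\eta$ be the probability of these exceptional vertices $v$, and label each of them by such a coordinate $k$. Influences are convex and at most 1. So for at least a $\delta/2$ fraction of the edges at $v$, the coordinate $\pi_{vw}^{-1}(k)$ has low-degree influence at least $\delta/2$ on $\mathbf 1\{F_w=a\}$. For each $w$, at most $2Kd/\delta$ coordinates have this property for some $a$. Labelling $w$ by a random one gives $\eta\delta^2/(4Kd)\le\gamma$. For small enough $\gamma$, the test therefore passes with probability at most $9/K$.

Repeat each outcome of the test $\lceil\omega/\omega_{\min}\rceil$ times, where $\omega$ is its probability and $\omega_{\min}$ is the least such probability. This gives a list of polynomial size and changes the value by a factor at most 2.

*Step 3: bounded occurrences.* If an unknown $x$ occurs in $n_x$ congruences, make a copy $(x,e)$ for each of them. On these copies place a $d_0$-regular multigraph whose averaging operator has norm at most $1/K$ on mean-zero vectors. Powers of explicit constant-degree expanders give $d_0=K^{O(1)}$ (see Hoory et al., 2006). Replace each congruence $e:x+z\equiv c$ by the $d_0^2$ congruences $x'+z'\equiv c$, where $x'$ is a neighbor of $(x,e)$ and $z'$ is a neighbor of $(z,e)$. Each copy occurs $d_0^2$ times, and the value does not decrease.

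Given an assignment, let $\nu_x$ be the distribution of values over all copies of $x$, and $\nu_{x,e}$ the distribution over the neighbors of $(x,e)$. Applying the spectral bound to the indicator of each value gives $\sum_{e\ni x}|\nu_{x,e}-\nu_x|^2\le n_x/K^2$. The satisfied fraction is thus
$$
\mathbb E_e\sum_a\nu_{x,e}(a)\nu_{z,e}(c-a)\le\mathbb E_e\sum_a\nu_x(a)\nu_z(c-a)+2/K.
$$
The first term on the right is at most the old value. The two bounds in the lemma follow. ∎

We now turn to the theorems. Write $Q=\varepsilon^\top A\varepsilon$ and $\psi=\psi_{q+1}$.

*Proof of Theorem 2.1.* For $0<t\le1$ we have $\varphi(tx)\le t^{-q}\varphi(x)$, and hence
$$
J_k(ty)\le t^{-q}J_k(y),\qquad k=1,2. \tag{15}
$$

*Step 1: the upper bound.* Let $\varepsilon^*$ be an independent copy of $\varepsilon$. By Theorem 1 of de la Peña and Montgomery-Smith (1995), $\mathbb P(|Q|\ge y)\le C\,\mathbb P(|\varepsilon^\top A\varepsilon^*|\ge y/C)$, and the same holds with the two forms interchanged. In view of (15), it suffices to treat the decoupled form.

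Put $w=A\varepsilon$. Conditionally on $\varepsilon$, apply (9) to $\sum_iw_i\varepsilon_i^*$. Then, conditionally on $\varepsilon_i^*$, apply (10) to $w_i\varepsilon_i^*/y$. This yields
$$
\mathbb P(|\varepsilon^\top A\varepsilon^*|\ge y)\lesssim\mathbb Ee^{-y^2/(24|w|^2)}+\mathrm I+\mathrm{II},
$$
where $\mathrm I=\sum_i\mathbb E\psi(r_i\varepsilon_i/y)$ and $\mathrm{II}=\sum_{i,j}\mathbb E\psi(a_{ij}\varepsilon_i^*\varepsilon_j/y)$.

The first term equals $\int_0^\infty e^{-t}\,\mathbb P(|w|\ge y/\sqrt{24t})\,dt$. The range $t>y^2/(2400\|A\|_{2,2}^2)$ contributes at most $e^{-ch(y)}$. On the remaining range, apply (9) to $w$ with $\sigma=\|A\|_{2,2}$ and $\tau=\rho(A)$. The contribution is at most
$$
C\int_0^\infty e^{-t}\Big(e^{-cy^2/(t\rho(A)^2)}+(1+t^{(q+1)/2})\,\mathrm I\Big)dt\lesssim e^{-cy/\rho(A)}+\mathrm I.
$$
Therefore
$$
\mathbb P(|\varepsilon^\top A\varepsilon^*|\ge y)\lesssim e^{-ch(y)}+\mathrm I+\mathrm{II}. \tag{16}
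$$
Since $\psi(x)\le\min(1,x^2,|x|^q)$, we have $\mathrm I\le J_1(y)$.

To bound II, note that $\mathbb E[1/\varphi(|\varepsilon_i|)]\le3$. Let the $\xi_i$ be independent, with the laws of the $|\varepsilon_i|$ reweighted by $1/\varphi$ and normalized. Let $\zeta$ be an independent copy of $\xi$. Then
$$
\sum_{i,j}\mathbb P(|a_{ij}\varepsilon_i^*\varepsilon_j|\ge y)\le9\,\mathbb E\sum_{i,j}\varphi(\xi_i)\varphi(\zeta_j)\mathbf 1\{|a_{ij}|\xi_i\zeta_j\ge y\}\le9J_2(y).
$$
By (15), $\mathrm{II}\le9(q+1)\int_0^1t^qJ_2(ty)\,dt\lesssim J_2(y)$.

*Step 2: the Gaussian lower bound.* Take $\varepsilon_i=g_i/\|g_i\|_q$ with $g_i$ standard normal. Latała (2006) gives $\mathbb P(|g^\top Ag^*|\ge y)\ge ce^{-Ch(y)}$. By decoupling, $T_\kappa(A,y)\gtrsim e^{-Ch(y)}$.

*Step 3: one jump.* A *jump of size $x$* is a symmetric variable whose modulus is $x$ with probability $\varphi(x)$ and zero otherwise. It satisfies both moment conditions.

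For a uniform random set $S$ of indices, let $I$ consist of those $i\in S$ with $\sum_{j\notin S}a_{ij}^2\ge r_i^2/2>0$. Each nonzero row belongs to $I$ with probability at least $1/4$. Fix $S$ such that $\sum_{i\in I}\varphi(y/r_i)\ge J_1(y)/4$. Use jumps of size $2y/r_i$ on $I$, zeros on $S\setminus I$, and random signs outside $S$.

Put $w_i=\sum_{j\notin S}a_{ij}\varepsilon_j$. Reversing all signs outside $S$ reverses $2\sum_{i\in I}\varepsilon_iw_i$ and fixes the rest of $Q$. Hence
$$
\mathbb P(|Q|\ge y)\ge\tfrac12\,\mathbb P\Big(\Big|\sum_{i\in I}\varepsilon_iw_i\Big|\ge y\Big).
$$
With probability $\gtrsim\min(1,J_1(y))$, some jump is nonzero. Condition on the moduli and choose such an index $i$. The Paley–Zygmund inequality gives $\mathbb P(|w_i|\ge r_i/2)\ge1/12$. On that event $|\varepsilon_iw_i|\ge y$, and at least one of the two signs of $\varepsilon_i$ makes the sum at least $y$ in modulus. Thus $T_\kappa(A,y)\gtrsim\min(1,J_1(y))$.

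*Step 4: two jumps.* By Step 3 we may assume $J_1(y)<1$, so $y>r_i$ for all $i$. Take two positive vectors attaining at least half of $J_2(y)$, and select each coordinate from one of them at random. Averaging shows that there is a single vector $\xi$ such that, with $\pi_i=\varphi(\xi_i)$ and $G=\{(i,j):|a_{ij}|\xi_i\xi_j\ge y\}$,
$$
\sum_{(i,j)\in G}\pi_i\pi_j\ge J_2(y)/8.
$$
Since $\pi_j\le\xi_j^{-2}$, we have $d_i:=\sum_{j:(i,j)\in G}\pi_j\le\xi_i^2r_i^2/y^2$. If $d_i>1$, then $\xi_i>y/r_i>1$. The function $x^2\varphi(x)$ is nonincreasing on $[1,\infty)$, so in this case $\pi_id_i\le\varphi(y/r_i)$. Delete all such indices. The remaining pairs have total weight $W\ge J_2(y)/8-2J_1(y)$.

Let $\varepsilon_i$ be a jump of size $\xi_i$, and let $Z$ count the remaining ordered pairs with $\varepsilon_i\varepsilon_j\ne0$. Then $\mathbb EZ=W$. Separating pairs that share zero, one or two indices gives $\mathbb EZ^2\le W^2+4W+2W$. Hence $\mathbb P(Z>0)\ge W/(W+6)$.

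On $\{Z>0\}$, choose a counted pair $(i,j)$ using only the moduli. Given the moduli and the other signs, $Q$ is multilinear in the signs of $\varepsilon_i$ and $\varepsilon_j$, with top coefficient at least $2y$ in modulus. At least one of the four sign patterns gives $|Q|\ge y$. Together with Step 3, this proves $T_\kappa(A,y)\gtrsim\min(1,J_2(y))$ and completes (3).

*Step 5: large thresholds.* The bound $\varphi(x)\le\kappa^qx^{-q}$ and the substitution $u_i=y/\xi_i$, $v_j=1/\zeta_j$ give $J_1(y)+J_2(y)\le\Lambda_\kappa(A)y^{-q}$.

Suppose that $y\ge2M^4\max_ir_i$. Then $J_1(y)=\kappa^q\|A\|_{2,q}^qy^{-q}$. Let $K=\max(1,\lceil q\log_2M\rceil)$, so that $4^{K/q}\le2M^2$. Take optimal $x,z$ for $D_K$ and, on the nonzero rows, put
$$
\xi_i=yM^{-1}2^{(m_i+x_i-2K)/q},\qquad\zeta_j=M2^{(2K-z_j)/q}.
$$
Both are at least $M$, because $2^{m_i/q}\ge1/r_i$. Whenever $x_i-z_j=k_{ij}$, we have $\xi_i\zeta_j=yb_{ij}^{-1/q}\ge y/|a_{ij}|$. Hence $J_2(y)\ge\kappa^{2q}D_Ky^{-q}$, and (11) gives $J_1(y)+J_2(y)\gtrsim\Lambda_\kappa(A)y^{-q}$. The remaining assertions follow from (3). ∎

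*Proof of Theorem 2.2.* We have $L_\kappa\asymp\Lambda_\kappa\le U_\kappa$. Let $K\ge1$ be the least integer with $2^K\ge\min(n,M^q)$, so that $K\lesssim\ell$. Lemma 3.2 gives
$$
\|A\|_{q,q}^q\le2(K+1)[A]_q^q+2\kappa^{-q}\|A\|_{2,q}^q,
$$
which proves (5).

If $\min(n,\kappa)<32$, then any nonnegative $A=A'$ satisfies (6). Otherwise let $K$ be the largest integer with $8K^34^K\le\min(n,\kappa)$, so that $K\asymp\ell$. Choose a prime $p\in[K2^K,K2^{K+1}]$. With $s,t,c\in\{0,\dots,K-1\}$, consider the lists
$$
\mathcal E:\ x_s+z_s=c\quad\text{for all }s,c,\qquad\qquad\mathcal E':\ x_s+z_t=\big((s+t)\bmod K\big)\quad\text{for all }s,t.
$$
Both have $K^2$ equations. Clearly $\operatorname{opt}(\mathcal E)=K$, while $x_s=s$, $z_t=t$ shows that $\operatorname{opt}(\mathcal E')\ge K^2/2$.

Lemma 3.3 with $\Delta=K$ gives matrices $A$ and $A'$ of order $2Kp^2\le n$, which we pad with zeros. In both lists, each unknown meets each right-hand side exactly once. Hence all nonzero rows of both matrices have the same entries up to order, and both spectral norms equal the common row sum. Now (6) follows from (12). ∎

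*Proof of Theorem 2.3.* (i) Let $K=\lceil q\log_2M\rceil\asymp\log\kappa$. The number $D_K$ is the optimum of a weighted problem with two variables per constraint and $2K$ labels. The problem can be written down in polynomial time because $q$ is rational.

Kindler et al. (2016, Theorem 3 and its proof) give a semidefinite relaxation whose value lies between the optimum and $CK/\log K$ times the optimum. Their guarantee holds for each constraint separately, so weights are allowed. Solving the relaxation within a factor 2 gives a number $V$ with $D_K\lesssim V\lesssim(K/\log K)D_K$. By (11) and Theorem 2.1, we may take $B(A)$ to be a rational approximation to a suitable constant multiple of $\kappa^q\|A\|_{2,q}^q+\kappa^{2q}V$.

(ii) Let $K=\lfloor(\log_2\kappa)/3\rfloor$. Take a list of $N$ congruences from Lemma 3.4, with value $\mathrm{val}$. Replace each congruence $x_i+z_j\equiv c$, where $0\le c<K$, by the two integer equations
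$$
x_i+z_j=c\qquad\text{and}\qquad x_i+z_j=c+K.
$$
An integer assignment satisfies at most one of them, and does so only if it satisfies the congruence. Conversely, if the congruence holds, representatives in $\{0,\dots,K-1\}$ satisfy one of the two. The new list therefore has $\operatorname{opt}(\mathcal E)=N\cdot\mathrm{val}$.

Its right-hand sides are less than $2K$, and each unknown occurs at most $\Delta=2\lceil K^C\rceil$ times. For large $\kappa$ there is a prime $p$ with $\Delta4^K\le p\le2\Delta4^K\le\kappa$. Lemma 3.3 constructs, in polynomial time, a matrix with
$$
L_\kappa(A)\asymp\kappa^{2q}p^3N\cdot\mathrm{val}.
$$
Replace each entry $2^{-c/q}$ by a fixed rational number in $[2^{-c/q},2^{(1-c)/q})$. This leaves $D$ unchanged and changes the $r_i$ by a factor at most 2, so the estimate persists.

The two cases of Lemma 3.4 differ in value by a factor $\gtrsim K/\log K\asymp\log\kappa/\log\log\kappa$. An algorithm achieving (7) with a sufficiently small constant would distinguish them. ∎

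*Proof of (8).* For any array $b$,
$$
\sum_k\psi(b_kt)=(q+1)\int_0^1s^q\,\#\{k:|b_kt|\ge s\}\,ds\le(q+1)|b|_{q,\infty}^q|t|^q.
$$
For i.i.d. coordinates, apply this in (16) with $t=\varepsilon_1/y$ and with $t=\varepsilon_1^*\varepsilon_1/y$. This gives the upper bound at every threshold.

For the lower bound, let the $\varepsilon_i$ be symmetric, with modulus $x$ with probability $\pi=\kappa^qx^{-q}/2$ and modulus $1/2$ otherwise. This law is admissible when $x\ge M$. Fix $s>0$ and let $y\to\infty$.

First take $x=2y/s$. The events that $i$ is the only coordinate of modulus $x$ are disjoint, and each has probability asymptotic to $\pi$. If $r_i\ge s$, the Paley–Zygmund and sign arguments of Step 3 give $|Q|\ge y$ with conditional probability at least $1/24$. Thus $L_\kappa^{\rm iid}(A)\gtrsim\kappa^qs^q\#\{i:r_i\ge s\}$.

Next take $x=\sqrt{y/s}$. The events that exactly the coordinates $i$ and $j$ have modulus $x$ are disjoint, and each has probability asymptotic to $\pi^2$. If $|a_{ij}|\ge s$, the sign argument of Step 4 gives $|Q|\ge y$ with conditional probability at least $1/4$. Thus $L_\kappa^{\rm iid}(A)\gtrsim\kappa^{2q}s^q\#\{(i,j):|a_{ij}|\ge s\}$. Taking suprema over $s$ completes the proof. ∎
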